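\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\VIF}{\mathrm{VIF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Visual Information Under A Change Of Generalized Gaussian Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Visual Information Fidelity (VIF) index is built from the mutual information between bandpass image coefficients and their observations in Gaussian noise. When the coefficients follow a Multivariate Generalized Gaussian Distribution, this information depends on a shape parameter that is difficult to estimate. Here, we ask how it depends on that parameter. We prove that, at any fixed nonsingular covariance, the information strictly decreases as the shape moves away from the Gaussian value in either direction. This holds in every dimension and at every positive signal-to-noise ratio (SNR). For log-concave shapes, we prove that the order is reversed when the signals are rescaled to have equal entropy. So, for two log-concave shapes on the same side of the Gaussian, changing the shape is equivalent to multiplying the SNR by a factor between one and the ratio of entropy powers. Both ends of this interval are optimal. The same ratio bounds the resulting change in VIF when the other model parameters are held fixed.
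\end{abstract}

\section{Introduction}
\label{sec:intro}
Natural images obey strong statistical regularities \cite{ruderman}, and their bandpass coefficients are well described by a Gaussian Scale Mixture (GSM) \cite{gsm}. The Visual Information Fidelity (VIF) index \cite{vif} uses this description to measure how much information survives a distortion. The Generalized GSM (GGSM) model \cite{ggsm} replaces the Gaussian factor by a Multivariate Generalized Gaussian Distribution (MGGD) of shape \(\alpha>0\), where \(\alpha=1\) is the Gaussian case. Venkataramanan and Bovik \cite{source} studied VIF under this model. They bounded it using the Entropy Power Inequality (EPI) and Fisher information, and approximated it by matching Mardia's kurtosis.

However, their analysis treats one shape at a time, and they point out that no reliable method of fitting the multivariate model is available. This raises the question of what happens when one shape is replaced by another. Two classical facts compare a shape with the Gaussian: a Gaussian signal is the most informative at fixed covariance and, when signal and noise are white, the least informative at fixed entropy. Neither fact compares two non-Gaussian shapes.

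Here, we show that both facts extend to monotonicity properties of the MGGD family. Let \(I_\alpha(s)\) be the mutual information at signal-to-noise ratio (SNR) \(s>0\), for any fixed nonsingular covariance, and let \(P_\alpha\) be the entropy power of the standardized MGGD. If \(1\le\alpha<\beta\) or \(\frac12\le\beta<\alpha\le1\), then
\begin{equation}
\label{eq:main}
I_\alpha\left(\frac{P_\beta}{P_\alpha}\,s\right)\le I_\beta(s)<I_\alpha(s),
\end{equation}
and neither SNR factor can be improved (Theorem \ref{th:main}). The upper bound also holds for all \(0<\beta<\alpha\le1\). We have not found either comparison in the literature for \(\alpha\ne1\), even in the scalar case.

Our starting point is an idea of Karlin and Rinott \cite{karlin_rinott}, also used by Yu \cite{yu}, which is to bound an entropy by a cross-entropy and then apply a convex order. The closest earlier work is that of Eskenazis, Nayar and Tkocz \cite{ent} and Eskenazis and Gavalakis \cite{eg}. They applied this idea in the squared variable to compare weighted sums of scalar Gaussian mixtures, and our upper bound for \(\alpha\le1\) follows their approach. Weighted sums of scalar generalized Gaussians are also studied in \cite{abu}, with the shape held fixed. An MGGD having \(\alpha>1\) is not a Gaussian mixture, and the lower bound in \eqref{eq:main} needs a convexity property in the opposite direction. We obtain both properties, for arbitrary covariances, in Section \ref{sec:noise}.

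\section{Visual Information Fidelity}
\label{sec:vif}
We first recall the model of \cite{source}. The \(i\)th block of coefficients in a subband is \(\mathbf{C_i}=Z_i\bS^{1/2}\bU_\alpha\in\mathbb{R}^M\). Here, \(Z_i\ge0\) is a scalar random variable (RV), \(\bS\) is positive definite, and \(\bU_\alpha\) is an independent MGGD RV having shape \(\alpha\), zero mean and identity covariance. The reference and distorted observations are
\[
\mathbf{E_i}=\mathbf{C_i}+\mathbf{N_i},\qquad
\mathbf{F_i}=g_i\mathbf{C_i}+\mathbf{V_i}+\mathbf{N'_i},
\]
where \(g_i\) is a gain, and the noises \(\mathbf{V_i}\sim\mathcal N(0,\sigma_v^2\bI)\) and \(\mathbf{N_i},\mathbf{N'_i}\sim\mathcal N(0,\sigma_n^2\bI)\) are independent, with \(\sigma_n>0\). Define
\begin{equation}
I_\alpha(s)=I\big(\bU_\alpha;\sqrt{s}\,\bS^{1/2}\bU_\alpha+\mathbf W\big),\quad \mathbf W\sim\mathcal N(0,\bI).
\end{equation}
Throughout, noises are independent of signals and logarithms are natural. In the Gaussian case, \(I_1(s)=\frac12\log\det(\bI+s\bS)\).

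Given \(Z_i=z_i\), the two observations have SNRs \(s_i=z_i^2/\sigma_n^2\) and \(t_i=g_i^2z_i^2/(\sigma_v^2+\sigma_n^2)\). Indexing subbands by \(k\), and assuming that some \(z_i^k\) is nonzero,
\begin{equation}
\label{eq:vif}
\VIF_\alpha=\frac{\sum_{k,i}I^k_\alpha(t_i^k)}{\sum_{k,i}I^k_\alpha(s_i^k)}.
\end{equation}
When comparing shapes, we hold \(\bS\), \(z_i\), \(g_i\), \(\sigma_v\) and \(\sigma_n\) fixed. The models being compared then have the same second-order statistics.

It is convenient to move the covariance into the noise. Let \(\lambda_j\) be the eigenvalues of \(\bS\), and for \(s>0\), let
\[
\nu_j=\frac{1}{s\lambda_j},\quad \bL=\diag(\nu_j),\quad \bN\sim\mathcal N(0,\bL).
\]
Since the law of \(\bU_\alpha\) is invariant under orthogonal transformations, for every \(\kappa>0\),
\begin{equation}
\label{eq:reduce}
I_\alpha(\kappa^2s)=h(\kappa\bU_\alpha+\bN)-h(\bN).
\end{equation}

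\section{Multivariate Generalized Gaussian Distribution}
\label{sec:mggd}
The probability density function (pdf) of \(\bU_\alpha\) is proportional to \(\exp(-c_\alpha\norm{\mathbf u}^{2\alpha})\), and it is log-concave iff \(\alpha\ge\frac12\). Since \(c_\alpha\norm{\bU_\alpha}^{2\alpha}\) is a Gamma RV of shape \(\frac{M}{2\alpha}\),
\begin{equation}
\label{eq:moments}
E\norm{\bU_\alpha}^m=c_\alpha^{-\frac{m}{2\alpha}}\,
\frac{\Gamma(\frac{M+m}{2\alpha})}{\Gamma(\frac{M}{2\alpha})},
\end{equation}
and \(c_\alpha\) is fixed by \(E\norm{\bU_\alpha}^2=M\). By the entropy formula in \cite[Lemma 1]{source}, the entropy power \(P_\alpha=e^{2h(\bU_\alpha)/M}/(2\pi e)\) is
\begin{equation}
\label{eq:power}
P_\alpha=\frac{Me^{\frac1\alpha-1}\,\Gamma(\frac{M}{2\alpha})}{2\,\Gamma(\frac{M+2}{2\alpha})}
\left(\frac{\Gamma(\frac{M}{2\alpha})}{\alpha\Gamma(\frac M2)}\right)^{\frac2M}.
\end{equation}
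In particular, \(P_1=1\).

The first result we need is an instance of the classical cut criterion \cite{karlin_novikoff}.
\begin{lemma}
\label{lem:cut}
Let \(0<a<b\) and \(m>0\). Let \(\bX_a\) and \(\bX_b\) be positive multiples of \(\bU_a\) and \(\bU_b\) such that \(E\norm{\bX_a}^m=E\norm{\bX_b}^m\). Then, for every continuous convex \(F\) on \([0,\infty)\),
\[
EF(\norm{\bX_b}^m)\le EF(\norm{\bX_a}^m).
\]
\end{lemma}
\begin{proof}
Let \(p_a,p_b\) be the pdfs of the two norms. Then \(\log(p_b/p_a)=A_0+A_1r^{2a}-A_2r^{2b}\), where \(A_1,A_2>0\). This is strictly concave in \(r^{2a}\) and tends to \(-\infty\) as \(r\to\infty\). Hence, \(\{r>0:p_b>p_a\}\) is an interval \((r_1,r_2)\), with \(0\le r_1<r_2<\infty\). Let \(\ell\) be the affine function that agrees with \(F\) at \(r_1^m\) and \(r_2^m\). By convexity,
\[
\big(F(r^m)-\ell(r^m)\big)\big(p_a(r)-p_b(r)\big)\ge0
\]
for all \(r>0\). Integrating gives the result, since \(\ell(r^m)\) has the same mean under both pdfs.
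\end{proof}

The second result shows that matching moments over many small changes of shape amounts to matching entropies.
\begin{lemma}
\label{lem:steps}
For \(a,b>0\), define \(\kappa(a,b)>0\) by
\[
E\norm{\kappa(a,b)\bU_a}^{2b}=E\norm{\bU_b}^{2b}.
\]
Let \(\alpha,\beta>0\) and \(a_l=\alpha+l(\beta-\alpha)/L\). Then,
\[
\lim_{L\to\infty}\prod_{l=1}^L\kappa(a_{l-1},a_l)^2=\frac{P_\beta}{P_\alpha}.
\]
\end{lemma}
\begin{proof}
The log-pdf of \(\bU_b\) is affine in \(\norm{\mathbf u}^{2b}\). So, the relative entropy \(d(a,b)=D(\kappa(a,b)\bU_a\,\|\,\bU_b)\) equals
\[
d(a,b)=h(\bU_b)-h(\bU_a)-M\log\kappa(a,b).
\]
By \eqref{eq:moments} and \eqref{eq:power}, \(d\) is smooth. It is non-negative and vanishes when \(a=b\), so \(d(a,b)=O((a-b)^2)\) uniformly on compact subsets of \((0,\infty)^2\). Summing over the \(L\) steps,
\[
M\sum_l\log\kappa(a_{l-1},a_l)=h(\bU_\beta)-h(\bU_\alpha)+O(1/L).\qedhere
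\]
\end{proof}

\section{Elliptical Distributions In Gaussian Noise}
\label{sec:noise}
The negative log-pdf of \(\bU_\alpha\) is affine in \(\norm{\mathbf u}^{2\alpha}\), while that of a Gaussian is quadratic. In this section, we show that when \(\alpha\ge\frac12\), a suitable average of the negative log-pdf of \(\bU_\alpha+\bN\) has curvature between those of these two powers.

Let \(g:[0,\infty)\to[0,\infty)\) be a bounded, non-increasing generating function that is not almost everywhere zero. For \(\by\in\mathbb R^M\) and \(t\ge0\), define
\begin{equation}
G_\by(t)=E\,g\big(\norm{\by+\bN}^2+t\big),\quad H(\by)=-\log G_\by(0).
\end{equation}
If \(\bU\) has pdf \(g(\norm{\mathbf u}^2)\), then \(\bU+\bN\) has pdf \(e^{-H}\). Multiplying \(g\) by a constant only adds a constant to \(H\), so we do not normalize \(g\) in this section.

Let \(T_j,T_j'\), \(j=1,\dots,M\), be exponential RVs having means \(2\nu_j\), independent of each other and of all other RVs. Define
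\begin{equation}
\label{eq:psi}
\psi_j(\by)=\frac1{\nu_j}\left(1-\frac{E\,G_\by(T_j)}{G_\by(0)}\right).
\end{equation}
Note that \(0\le\psi_j\le1/\nu_j\), and that \(\psi_j\) depends only on \(|y_1|,\dots,|y_M|\).

We will use an identity familiar from shrinkage estimation \cite{bock}. If \(X\sim\mathcal N(\mu,\nu_j)\) and \(F\) is bounded and measurable, then
\begin{equation}
\label{eq:bock}
E[XF(X^2)]=\mu\,E\,F(X^2+T_j).
\end{equation}
Indeed, each side integrates \(F\) against a finite signed measure on \([0,\infty)\), and both measures have the Laplace transform \(w\mapsto\mu(1+2w\nu_j)^{-1}Ee^{-wX^2}\).

\begin{lemma}
\label{lem:score}
We have \(\partial_jH(\by)=y_j\psi_j(\by)\). If \(g\) is log-concave, then every \(\psi_j\) is non-decreasing in every \(|y_l|\). If \(g\) is log-convex, then every \(\psi_j\) is non-increasing in every \(|y_l|\).
\end{lemma}
\begin{proof}
Differentiating the Gaussian pdf gives
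\[
\partial_\mu EF(X^2)=\nu_j^{-1}E[(X-\mu)F(X^2)].
\]
Applying this and \eqref{eq:bock} in coordinate \(l\), with the other coordinates fixed,
\begin{equation}
\label{eq:dG}
\frac{\partial G_\by(t)}{\partial y_l}=\frac{y_l}{\nu_l}\big(E\,G_\by(t+T_l')-G_\by(t)\big).
\end{equation}
Setting \(t=0\) proves the first claim. Writing \(G=G_\by\) and using \eqref{eq:dG} to differentiate \eqref{eq:psi},
\begin{equation}
\label{eq:dpsi}
\partial_l\psi_j=y_l\,\frac{E\big[G(T_j)G(T_l')-G(0)G(T_j+T_l')\big]}{\nu_j\nu_l\,G(0)^2}.
\end{equation}

Suppose that \(g\) is log-concave. Since \(g\) is non-increasing and \(\norm{\bx}^2+t\) is convex, the function
\[
(\bx,t)\mapsto g(\norm{\bx}^2+t)\,e^{-\frac12(\bx-\by)^T\bL^{-1}(\bx-\by)}
\]
is log-concave on \(\mathbb R^M\times[0,\infty)\). Marginals of log-concave functions are log-concave \cite{prekopa}, so \(G\) is log-concave. Therefore, \(G(t)G(t')\ge G(0)G(t+t')\) for all \(t,t'\ge0\), and the expectation in \eqref{eq:dpsi} is non-negative.

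If \(g\) is log-convex, then so is \(G\), by H\"older's inequality, and the expectation is non-positive.
\end{proof}

For the MGGD, we also have a bound in the opposite direction.
\begin{lemma}
\label{lem:hessian}
Let \(g(r)=e^{-cr^\alpha}\), where \(c>0\), and let \(q=2\alpha-1\). Then, at every \(\by\), in the positive semidefinite order,
\begin{align}
\nabla^2H&\preceq q\diag(\psi_j)&&\text{if }\alpha\ge1,\label{eq:hess_up}\\
\nabla^2H&\succeq q\diag(\psi_j)&&\text{if }\tfrac12\le\alpha\le1.\label{eq:hess_low}
\end{align}
\end{lemma}
\begin{proof}
It suffices to treat \(g(r)=e^{-c(r+\epsilon)^\alpha}\) for \(\epsilon>0\). Indeed, as \(\epsilon\to0\), both \(\nabla^2H(\by)\) and \(\psi_j(\by)\) converge by dominated convergence, the derivatives being taken on the Gaussian pdf.

Let \(\eta(r)=-2g'(r)/g(r)=2c\alpha(r+\epsilon)^{\alpha-1}\). At \(r=\norm{\bx}^2\), every eigenvalue of the Hessian of \(-\log g(\norm{\bx}^2)\) is either
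\[
\eta(r)\quad\text{or}\quad\eta(r)\left(1+(q-1)\frac{r}{r+\epsilon}\right),
\]
and hence lies between \(\eta(r)\) and \(q\eta(r)\).

Let \(E_\by\) denote expectation under the posterior pdf proportional to \(e^{-Q(\bx)}\), where
\[
Q(\bx)=-\log g(\norm{\bx}^2)+\tfrac12(\bx-\by)^T\bL^{-1}(\bx-\by).
\]
Let \(\mathbf K\) be its covariance, and abbreviate \(\eta=\eta(\norm{\bx}^2)\). Differentiating \(H\) twice,
\begin{equation}
\label{eq:tweedie}
\nabla^2H=\bL^{-1}-\bL^{-1}\mathbf K\bL^{-1}.
\end{equation}
Since \(q\ge0\), \(Q\) is smooth and strongly convex, and its derivatives grow polynomially. The Cram\'er--Rao inequality and the Brascamp--Lieb inequality \cite[Theorem 4.1]{bl} then give, respectively,
\begin{equation}
\label{eq:crbl}
\big(E_\by\nabla^2Q\big)^{-1}\preceq\mathbf K\preceq E_\by\big[(\nabla^2Q)^{-1}\big].
\end{equation}

First, let \(\alpha\ge1\), so that \(q\ge1\) and \(\nabla^2Q\preceq q\eta\bI+\bL^{-1}\). Let \(\bar\eta=E_\by\eta\). By \eqref{eq:tweedie} and the left side of \eqref{eq:crbl},
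\[
\nabla^2H\preceq\diag\left(\frac{q\bar\eta}{1+q\bar\eta\nu_j}\right)
\preceq q\diag\left(\frac{\bar\eta}{1+\bar\eta\nu_j}\right).
\]
By the proof of Lemma \ref{lem:score}, \(G=G_\by\) is log-concave. Since \(G'(0)/G(0)=-\bar\eta/2\), we have \(G(t)\le G(0)e^{-\bar\eta t/2}\). Hence, \(E\,G(T_j)\le G(0)/(1+\bar\eta\nu_j)\), that is,
\[
\psi_j\ge\frac{\bar\eta}{1+\bar\eta\nu_j}.
\]
This proves \eqref{eq:hess_up}.

Next, let \(\frac12\le\alpha\le1\), so that \(0\le q\le1\) and \(\nabla^2Q\succeq q\eta\bI+\bL^{-1}\). By \eqref{eq:tweedie} and the right side of \eqref{eq:crbl},
\[
\nabla^2H\succeq\diag\left(E_\by\frac{q\eta}{1+q\eta\nu_j}\right)
\succeq q\diag\left(E_\by\frac{\eta}{1+\eta\nu_j}\right).
\]
Now \(g\) is log-convex, so \(g(r+t)\ge g(r)e^{-\eta(r)t/2}\). Setting \(r=\norm{\by+\bN}^2\) and \(t=T_j\), and taking expectations, we obtain \(E\,G(T_j)\ge G(0)E_\by[1/(1+\eta\nu_j)]\), that is,
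\[
\psi_j\le E_\by\frac{\eta}{1+\eta\nu_j}.
\]
This proves \eqref{eq:hess_low}.
\end{proof}

We now average \(H\) over the noise and over the direction of the signal. Let \(\boldsymbol\Theta\) be uniform on the unit sphere, and define
\begin{equation}
\label{eq:phi}
\phi(r)=E\,H(r\boldsymbol\Theta+\bN),\qquad r\ge0.
\end{equation}
By Lemma \ref{lem:score} and \eqref{eq:dpsi}, \(H\) and its first two derivatives grow at most quadratically. So, \(\phi\) is continuous, grows at most quadratically, and may be differentiated twice under the expectation.

\begin{lemma}
\label{lem:radial}
(a) If \(g\) is log-concave, then \(\phi\) is a convex function of \(r^2\). If \(g\) is log-convex, then \(\phi\) is a concave function of \(r^2\).

(b) Let \(g(r)=e^{-cr^\alpha}\). If \(\alpha\ge1\), then \(\phi\) is a concave function of \(r^{2\alpha}\). If \(\frac12\le\alpha\le1\), then \(\phi\) is a convex function of \(r^{2\alpha}\).
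\end{lemma}
\begin{proof}
Fix a unit vector \(\boldsymbol\theta\), and let \(\bY=r\boldsymbol\theta+\bN\). It suffices to prove the claims for \(u(r)=EH(\bY)\). Let \(\bY^{(j)}\) be obtained from \(\bY\) by replacing \(Y_j\) with \((Y_j^2+T_j)^{1/2}\). By Lemma \ref{lem:score} and \eqref{eq:bock},
\begin{equation}
\label{eq:du}
u'(r)=\sum_j\theta_jE[Y_j\psi_j(\bY)]=r\sum_j\theta_j^2\,E\psi_j(\bY^{(j)}).
\end{equation}
The RVs \(|Y_1|,\dots,|Y_M|\) are independent, and each is stochastically non-decreasing in \(r\). By Lemma \ref{lem:score}, \(u'(r)/r\) is therefore non-decreasing if \(g\) is log-concave, and non-increasing if \(g\) is log-convex. This proves (a).

For (b), let \(\alpha\ge1\). Using \eqref{eq:hess_up}, the monotonicity of \(\psi_j\) in \(|y_j|\), and \eqref{eq:du}, in that order,
\begin{align*}
u''(r)&=E\big[\boldsymbol\theta^T\nabla^2H(\bY)\boldsymbol\theta\big]
\le q\sum_j\theta_j^2\,E\psi_j(\bY)\\
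&\le q\sum_j\theta_j^2\,E\psi_j(\bY^{(j)})=q\,\frac{u'(r)}{r}.
\end{align*}
Hence, \(u'(r)/r^{2\alpha-1}\) is non-increasing, which means that \(u\) is concave in \(r^{2\alpha}\). If \(\frac12\le\alpha\le1\), then both inequalities are reversed, by \eqref{eq:hess_low}, Lemma \ref{lem:score} and \(q\ge0\).
\end{proof}

\section{Bounds on VIF under a Change of Shape}
\label{sec:bounds}
\subsection{Bounds on Differential Entropy}
We first obtain a comparison that is not restricted to the MGGD family.
\begin{definition}
For non-negative integrable RVs \(A\) and \(B\), we write \(A\le_{cx}B\) if \(EF(A)\le EF(B)\) for every continuous convex \(F\) on \([0,\infty)\).
\end{definition}

\begin{theorem}
\label{th:elliptical}
Let \(\bU\) and \(\bX\) be spherically symmetric RVs having finite second moments. Let \(\bU\) have pdf \(g(\norm{\mathbf u}^2)\), where \(g\) is bounded and non-increasing. Suppose that either
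\begin{enumerate}
\item \(g\) is log-concave and \(\norm{\bX}^2\le_{cx}\norm{\bU}^2\), or
\item \(g\) is log-convex and \(\norm{\bU}^2\le_{cx}\norm{\bX}^2\).
\end{enumerate}
Then, for Gaussian noise \(\bN\) having any nonsingular covariance,
\begin{equation}
\label{eq:gap}
h(\bU+\bN)-h(\bX+\bN)\ge D(\bX+\bN\,\|\,\bU+\bN).
\end{equation}
\end{theorem}
\begin{proof}
After a translation and a rotation, \(\bN\sim\mathcal N(0,\bL)\) with \(\bL\) diagonal. Any spherically symmetric \(\bX\) has the law of \(\norm{\bX}\boldsymbol\Theta\), with independent factors. If its second moment is finite, then
\begin{equation}
\label{eq:cross}
\begin{split}
h(\bX+\bN)&+D(\bX+\bN\,\|\,\bU+\bN)\\
&=EH(\bX+\bN)=E\phi(\norm{\bX}),
\end{split}
\end{equation}
and all terms are finite. In particular, \(h(\bU+\bN)=E\phi(\norm{\bU})\). Under either hypothesis, Lemma \ref{lem:radial}(a) gives \(E\phi(\norm{\bX})\le E\phi(\norm{\bU})\).
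\end{proof}

\subsection{Bounds on Mutual Information}
Before stating the main result, we record the behavior of \(I_\alpha\) at extreme SNRs. By \cite{gsv}, \(2I_\alpha'(s)\) is the minimum mean-square error in estimating \(\bS^{1/2}\bU_\alpha\). So, \(I_\alpha\) is continuous, increasing and concave, and
\begin{equation}
\label{eq:low}
I_\alpha(s)=\tfrac s2\tr\bS+o(s),\qquad s\to0.
\end{equation}
Next, bounding \(h(\bU_\alpha+\bN)\) by its cross-entropy with respect to the pdf of \(\bU_\alpha\),
\begin{align*}
0&\le h(\bU_\alpha+\bN)-h(\bU_\alpha)\\
&\le c_\alpha\big(E\norm{\bU_\alpha+\bN}^{2\alpha}-E\norm{\bU_\alpha}^{2\alpha}\big).
\end{align*}
The right side vanishes as \(s\to\infty\), so by \eqref{eq:reduce},
\begin{equation}
\label{eq:high}
I_\alpha(s)=\tfrac M2\log(sP_\alpha)+\tfrac12\log\det\bS+o(1).
\end{equation}

\begin{theorem}
\label{th:main}
Let \(M\ge1\), let \(\bS\) be positive definite, and suppose that \(1\le\alpha<\beta\) or \(0<\beta<\alpha\le1\). Let \(\rho=P_\beta/P_\alpha\).
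\begin{enumerate}
\item[(i)] \(I_\beta(s)<I_\alpha(s)\) for all \(s>0\), and \(\rho\le1\).
\item[(ii)] If \(\beta\ge\frac12\) or \(\alpha=1\), then \(I_\alpha(\rho s)\le I_\beta(s)\) for all \(s>0\).
\item[(iii)] If \(I_\beta(s)\le I_\alpha(cs)\) for all \(s\), then \(c\ge1\). If \(I_\alpha(cs)\le I_\beta(s)\) for all \(s\), then \(c\le\rho\).
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The generating function of \(\bU_\alpha\) is log-concave when \(\alpha\ge1\) and log-convex when \(\alpha\le1\). By Lemma \ref{lem:cut} with \(m=2\), Theorem \ref{th:elliptical} applies to \(\bU=\bU_\alpha\) and \(\bX=\bU_\beta\). The characteristic function of \(\bN\) has no zeros, so \(\bU_\alpha+\bN\) and \(\bU_\beta+\bN\) have different laws, and the right side of \eqref{eq:gap} is positive. By \eqref{eq:reduce}, \(I_\beta(s)<I_\alpha(s)\). Then, \eqref{eq:high} gives \(\rho\le1\).

(ii) First, suppose that \(\beta\ge\frac12\). Consider two shapes such that \(1\le a<b\) or \(\frac12\le b<a\le1\). Let \(\kappa=\kappa(a,b)\), and let \(\phi\) be the function \eqref{eq:phi} associated with the pdf of \(\bU_b\). We apply Lemma \ref{lem:cut} with \(m=2b\), along with Lemma \ref{lem:radial}(b).
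\begin{itemize}
\item If \(1\le a<b\), then \(\norm{\bU_b}^{2b}\le_{cx}\norm{\kappa\bU_a}^{2b}\), and \(\phi\) is concave in \(r^{2b}\).
\item If \(\frac12\le b<a\le1\), then \(\norm{\kappa\bU_a}^{2b}\le_{cx}\norm{\bU_b}^{2b}\), and \(\phi\) is convex in \(r^{2b}\).
\end{itemize}
In both cases, by \eqref{eq:cross},
\[
h(\kappa\bU_a+\bN)\le E\phi(\norm{\kappa\bU_a})\le E\phi(\norm{\bU_b})=h(\bU_b+\bN).
\]
That is, \(I_a(\kappa(a,b)^2s)\le I_b(s)\) for all \(s>0\). Applying this to each of the steps in Lemma \ref{lem:steps},
\[
I_\alpha\Big(s\prod_{l=1}^L\kappa(a_{l-1},a_l)^2\Big)\le I_\beta(s).
\]
Letting \(L\to\infty\) gives the claim.

Now, let \(\alpha=1\) and let \(\beta\) be arbitrary. Here, we use the scalar EPI \cite{stam}, which states that \(e^{2h(A+B)}\ge e^{2h(A)}+e^{2h(B)}\) for independent \(A\) and \(B\). Write \(\bU_\beta=(U_1,\dots,U_M)\), and define \(m_l\) by
\[
2\pi e\,m_l=e^{2h(U_l\,|\,U_1,\dots,U_{l-1})}.
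\]
The geometric mean of the \(m_l\) is \(P_\beta\). Expand \(h(\bU_\beta+\bN)\) by the chain rule in the order given by a permutation \(\tau\), and condition further on the earlier coordinates of \(\bU_\beta\). Then,
\begin{align*}
h(\bU_\beta+\bN)&\ge\sum_l h\big(U_{\tau(l)}+N_{\tau(l)}\,\big|\,U_{\tau(1)},\dots,U_{\tau(l-1)}\big)\\
&\ge\frac12\sum_l\log\big(2\pi e(m_l+\nu_{\tau(l)})\big).
\end{align*}
The last step uses the EPI conditionally, the convexity of \(x\mapsto\log(e^x+\nu)\), and the exchangeability of the \(U_l\). Averaging over \(\tau\) and using the same convexity again,
\[
h(\bU_\beta+\bN)\ge\frac12\sum_j\log\big(2\pi e(P_\beta+\nu_j)\big).
\]
Subtracting \(h(\bN)\) gives \(I_\beta(s)\ge I_1(P_\beta s)\).

(iii) The two claims follow from \eqref{eq:low} and \eqref{eq:high}, respectively.
\end{proof}

The RVs \(\bU_\alpha/\sqrt{P_\alpha}\) all have the same entropy. Replacing \(s\) by \(s/P_\beta\) in (ii), we obtain the following monotone forms of the two extremal properties of the Gaussian.
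\begin{corollary}
\label{cor:monotone}
Let \(\bN\) be Gaussian noise having any nonsingular covariance. As a function of \(\alpha\), the entropy \(h(\bU_\alpha+\bN)\) is strictly increasing on \((0,1]\) and strictly decreasing on \([1,\infty)\). The entropy \(h(\bU_\alpha/\sqrt{P_\alpha}+\bN)\) is non-increasing on \([\frac12,1]\) and non-decreasing on \([1,\infty)\).
\end{corollary}

\subsection{Bounds on VIF}
The factor \(\rho\) does not depend on the covariance or the SNR, so it is common to all the terms in \eqref{eq:vif}.
\begin{corollary}
\label{cor:vif}
Under the hypotheses of Theorem \ref{th:main}(ii),
\begin{equation}
\label{eq:vif_bound}
\frac{\sum_{k,i}I^k_\alpha(\rho t_i^k)}{\sum_{k,i}I^k_\alpha(s_i^k)}
\le\VIF_\beta\le
\frac{\sum_{k,i}I^k_\alpha(t_i^k)}{\sum_{k,i}I^k_\alpha(\rho s_i^k)}.
\end{equation}
In particular,
\begin{equation}
\label{eq:vif_ratio}
\frac{P_\beta}{P_\alpha}\,\VIF_\alpha\le\VIF_\beta\le\frac{P_\alpha}{P_\beta}\,\VIF_\alpha.
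\end{equation}
\end{corollary}
\begin{proof}
Applying Theorem \ref{th:main} to each term gives \eqref{eq:vif_bound}. Since \(I_\alpha\) is concave and \(I_\alpha(0)=0\), we have \(I_\alpha(\rho s)\ge\rho I_\alpha(s)\), which gives \eqref{eq:vif_ratio}.
\end{proof}

Although its numerator and denominator are both ordered by shape, VIF itself is not. To see this, consider a single block having unit gain, so that any pair \(0<t<s\) can occur. Then, \(\VIF_\beta/\VIF_\alpha=R(t)/R(s)\), where \(R=I_\beta/I_\alpha\). We have \(R<1\) by Theorem \ref{th:main}(i), while \(R\to1\) at both \(0\) and \(\infty\), by \eqref{eq:low} and \eqref{eq:high}. So, \(\VIF_\beta>\VIF_\alpha\) when \(s\) is fixed and \(t\) is small, and \(\VIF_\beta<\VIF_\alpha\) when \(t\) is fixed and \(s\) is large.

\section{Choosing The Shape In Practical Applications}
When \(\alpha=1\), the bounds in \eqref{eq:vif_bound} are ratios of log-determinants, and they hold for every \(\beta>0\). In our notation, the lower bound on \(I_\beta(s)\) in \cite{source} is the left side of
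\[
\tfrac M2\log\big(1+sP_\beta(\det\bS)^{\frac1M}\big)\le\tfrac12\log\det(\bI+sP_\beta\bS),
\]
and ours is the right side. By Minkowski's determinant inequality, the two agree only when \(\bS\) is a multiple of the identity.

The original VIF index uses \(3\times3\) blocks \cite{vif}. For \(M=9\), \eqref{eq:power} gives \(P_{1/2}=0.9700\ldots\) and \(P_2=0.982\ldots\). By Theorem \ref{th:main}(i), \(P_\beta\) is monotone on each side of \(1\). So, for every \(\beta\in[\frac12,2]\),
\[
0.97\,\VIF_1\le\VIF_\beta\le1.031\,\VIF_1,
\]
whatever the covariances, local scales, gains and noise levels. The guarantee is weaker for scalar implementations, where \(P_{1/2}=e/\pi\approx0.865\).

More generally, suppose that an estimated shape and the true shape are both at least \(\frac12\), and lie on the same side of \(1\). By \eqref{eq:vif_ratio}, the resulting error in \(\log\VIF\) is at most the error in \(\log P_\alpha\). This accounts for the shape alone. If a fitting procedure also changes the estimates of \(z_i\) or \(\bS\), that effect must be added separately.

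\section{Conclusion and Discussion}
We showed that, on each side of the Gaussian, MGGDs of equal covariance are strictly ordered by the information they convey through Gaussian noise. For log-concave shapes, the order reverses at equal entropy. Together, the two orders give the optimal SNR factors in \eqref{eq:main} and a closed-form bound on the sensitivity of VIF to the shape.

We have not proved the lower bound in \eqref{eq:main} when \(\beta<\frac12\) and \(\alpha\ne1\). In that range, the posterior need not be log-concave, so the Brascamp--Lieb step in Lemma \ref{lem:hessian} is unavailable. Theorem \ref{th:main} still gives the weaker bound \(I_\beta(s)\ge I_1(P_\beta s)\ge I_\alpha(P_\beta s)\). We also do not know whether the minimum mean-square error is ordered by shape at every SNR. By \cite{gsv}, such an order would strengthen Theorem \ref{th:main}(i), and it would show that the information lost to a distortion is monotone in the shape on each side of the Gaussian.

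\end{document}
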